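# Thresholds for Scalable LQR State Feedback on Lattices With Varying Delay and Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a lattice of identical linear plants, controlled over independent Markov links with random delay, has an LQR cost per node that stays bounded as the lattice grows. We assume either that no packet is slower than the physical coupling, or that each input acts on all neighboring plants. In the second case packets may be arbitrarily late or lost, so partial nestedness may fail. For a ring we give a necessary and sufficient condition in terms of the uncontrollable waves of the plant and the distribution of the effective delay. In higher dimensions, for links that are sometimes faster than the plant, we locate the threshold up to the case of equality. It is set by the limit shape of first-passage percolation. Strictly beyond these thresholds the cost grows exponentially with the side of the lattice, even if all delays are known in advance. Within them no acknowledgments are needed.

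## 1. Introduction

Decentralized control with fixed delays is well understood when controllers communicate at least as fast as their actions propagate through the plant. The problem is then partially nested (Ho and Chu, 1972), its spatially invariant version is convex (Bamieh and Voulgaris, 2005), and the state feedback case is solved by Riccati equations (Lamperski and Lessard, 2015).

Matni, Lamperski and Doyle (2014) argued that designing for a fixed worst-case delay is conservative. They proposed to model packet drops and congestion as a varying delay, and studied two players whose delays are acknowledged and never exceed the physical propagation delay. This leaves two questions about large networks. Which feature of a random delay replaces its worst case? And what happens when packets miss the physical deadline, as some in a large lossy network always will?

Critical loss probabilities are known for a single loop (Schenato et al., 2007) and for local and remote controllers (Ouyang, Asghari and Nayyar, 2018). For large networks, Lee and Bhattacharya (2015) test the stability of a given closed loop under random delays. Work on scalable design mostly assumes deterministic communication. Examples are localized LQR (Wang, Matni and Doyle, 2014; Zhou and Matias, 2026), scaling limits on lattices (Tegling et al., 2019), and spatially invariant control with a constant delay (Ballotta et al., 2025). We know of no earlier exact condition, over all controllers, for size-independent cost with random links.

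We give such a condition for identical plants with state feedback, nearest-neighbor coupling and independent Markov links. It is exact on a ring. On a mesh (dimension two or more) it requires links that are sometimes faster than the plant, and leaves the case of equality open. It applies if packets always meet the deadline, or if each input acts on all neighboring plants. Under these assumptions there are three conclusions.

* The threshold depends on a link only through the marginal law of its effective delay. Acknowledgments and advance knowledge of the delays do not move it.
* Compared with a constant delay of the same mean, a varying effective delay makes the condition stricter on a ring and weaker on a mesh.
* When inputs act on neighbors, a lost packet is no worse than one that arrives at the deadline, because a nonlinear controller can send it through the plant.

Several tools are borrowed. The Banach algebra argument follows the approach of Green and Kamen (1985). The facts about first-passage percolation are classical (Auffinger, Damron and Hanson, 2017), and Kong and Yeh (2009) applied that model to message dissemination. Signaling for the stabilization of a fixed finite system goes back to Kobayashi, Hanafusa and Yoshikawa (1978). Our code uses modulo precoding (Tomlinson, 1971; Philosof et al., 2011), a relative of the quantizing strategies of Mitter and Sahai (1999). Here it must work at every amplitude, with no agreement on scale between nodes.

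Section 2 states the problem and Section 3 the main result. Section 4 derives the controller, Section 5 proves the lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and induced norms, and $\rho(\cdot)$ for the spectral radius. Let $\mathcal R$ be the ring of complex Laurent polynomials in $\lambda=(\lambda_1,\dots,\lambda_\nu)$, with $\lambda^i=\prod_l\lambda_l^{i_l}$. A matrix $K=\sum_iK_i\lambda^i$ over $\mathcal R$ acts on signals by $(Kx)^i=\sum_lK_lx^{i-l}$, and has norm $\|K\|=\sum_i|K_i|$. For a random signal, $\|x\|_*=\max_i(\mathbb E|x^i|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They never depend on the network size or on time.

### 2.2 The lattice problem

The nodes form the torus $(\mathbb Z/N\mathbb Z)^\nu$, $N\ge3$. Let $\mathcal A$ be the set of $2\nu$ signed unit vectors, and let $D\ge2$ be the propagation delay. Node $i$ has state $x^i_t\in\mathbb R^n$, input $u^i_t\in\mathbb R^m$ and dynamics

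$$x^i_{t+1}=A_0x^i_t+B_0u^i_t+\sum_{a\in\mathcal A}\Big(A_ax^{i-a}_{t-(D-1)}+B_au^{i-a}_{t-(D-1)}\Big)+w^i_t. \tag{1}$$

Initial conditions are zero, and the $w^i_t$ are independent $\mathcal N(0,W)$ with $W\succ0$. Setting $B_a=0$ gives the coupling of Matni et al. (2014).

The link from $j$ to a neighbor $i$ has delay $d^{ji}_t\in\{1,2,\dots,\infty\}$, where $\infty$ means that nothing is received. The information sets are

$$\mathcal I^i_t=\mathcal I^i_{t-1}\cup\{x^i_t\}\cup\bigcup_{j\sim i}\Big(\{d^{ji}_t\}\cup\mathcal I^j_{t-d^{ji}_t}\Big),$$

and are empty at negative times. Each $u^i_t$ is a Borel function of $\mathcal I^i_t$.

The delays are independent of the noise. Define the *capped delay* $\bar d^{ji}_t=\min\{d^{ji}_t,D\}$. Each edge carries an independent copy of a stationary, irreducible, aperiodic finite Markov chain. The capped delays in its two directions are functions of the current state of this chain, and all directed links have the same law. This covers i.i.d. delays with any distribution, and Bernoulli or Gilbert–Elliott packet loss.

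**Problem 2.1.** For $Q,R\succ0$, let

$$J_N=\inf\ \limsup_{T\to\infty}\frac1{TN^\nu}\sum_{t=1}^T\sum_i\mathbb E\big[(x^i_t)^\top Qx^i_t+(u^i_t)^\top Ru^i_t\big],$$

with the infimum over all policies. Decide whether the system is *scalable*, meaning that $\limsup_{N\to\infty}J_N<\infty$.

## 3. Main Result

### 3.1 Effective delay

Following Matni et al. (2014), the *effective delay* of a link is $e_t=\min_{r\ge0}(d_{t-r}+r)$. Let $\tau$ have the law of $\min\{e_t,D\}$, which is the effective delay of the capped link.

Say that $(j,s)$ *reaches* $(i,t)$ if they are joined by a possibly empty sequence of steps of the forms

$$(i',t'-1)\to(i',t'),\qquad (j',t'-\bar d^{j'i'}_{t'})\to(i',t').$$

On $\mathbb Z^\nu$, let $S_r$ be the set of $i$ such that $(0,0)$ reaches $(i,r)$. Its points satisfy $|i|_1\le r$, so it has the same law on the torus when $r\le N/2-1$.

Now give the edges of $\mathbb Z^\nu$ independent lengths distributed as $\tau$, and let $\mathsf t(i,j)$ be the shortest-path distance. This is first-passage percolation.

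**Lemma 3.1.** *The process $(S_r)_{r\ge0}$ has the same law as $(\{i:\mathsf t(0,i)\le r\})_{r\ge0}$.*

*Proof.* See Appendix.

For $\nu\ge2$, the Cox–Durrett shape theorem gives a norm $g$, invariant under lattice symmetries, such that $\mathsf t(0,i)/g(i)\to1$ almost surely as $|i|\to\infty$ (Auffinger et al., 2017, Theorem 2.16). It satisfies $|i|_1\le g(i)\le|i|_1\,\mathbb E\tau$.

**Definition 3.1.** For $\theta\in\mathbb R^\nu$, define $h(\theta)\ge0$ by

$$\mathbb E\,e^{2h(\theta)\tau}=e^{2|\theta|}\quad(\nu=1),\qquad h(\theta)=\max_{g(y)\le1}\theta\cdot y\quad(\nu\ge2).$$

The two definitions differ because a mesh can route around slow links. We use the following form of a large deviation estimate going back to Kesten (1986).

**Lemma 3.2.** *Let $\nu\ge2$, $\varepsilon\in(0,1)$ and $\gamma>0$. For all large $r$, $\mathbb P(i\notin S_r)\le e^{-\gamma r}$ whenever $g(i)\le(1-\varepsilon)r$.*

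*Proof.* See Appendix.

### 3.2 Partial nestedness and late packets

We use one of two assumptions.

* **(A1)** All delays are at most $D$.
* **(A2)** $B_a\ne0$ for every $a\in\mathcal A$.

Assumption (A1) is the one by which Matni et al. preserve partial nestedness. Assumption (A2) holds for generic plants of the form (1) and places no bound on the delays.

### 3.3 Uncontrollable waves

**Definition 3.2.** A point $(\lambda,z)\in(\mathbb C\setminus\{0\})^{\nu+1}$ is an *uncontrollable wave* if

$$\operatorname{rank}\Big[\,zI-A_0-z^{1-D}\sum_aA_a\lambda^a,\quad B_0+z^{1-D}\sum_aB_a\lambda^a\,\Big]<n. \tag{2}$$

We write $\theta(\lambda)=(\log|\lambda_1|,\dots,\log|\lambda_\nu|)$.

Centralized stabilizability involves only waves with $\theta(\lambda)=0$ (Bamieh, Paganini and Dahleh, 2002). With delays, the other waves matter too.

**Theorem 3.1.** *Consider Problem 2.1, and assume (A1) or (A2).*

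*(a) Let $\nu=1$. The system is scalable if and only if*

$$\mathbb E\,|z|^{2\tau}<\max\{|\lambda|^2,|\lambda|^{-2}\} \tag{3}$$

*for every uncontrollable wave, and*

$$\mathbb P(\tau=D)\,|\mu|^2<1 \tag{4}$$

*for every uncontrollable eigenvalue $\mu$ of $(A_1,B_1)$ or $(A_{-1},B_{-1})$.*

*(b) Let $\nu\ge2$ and $\mathbb P(\tau<D)>0$. The system is scalable if every uncontrollable wave satisfies*

$$\log|z|<h(\theta(\lambda)). \tag{5}$$

*(c) If an instance of (3) or (4) for $\nu=1$, or of (5) for $\nu\ge2$, is strictly reversed, then $J_N\ge e^{cN}$ for all large $N$.*

*Part (c) and the necessity in (a) require neither (A1) nor (A2), and hold even if every node knows all delays in advance. The controllers in (a) and (b) use no acknowledgments. Under (A1) they are linear in the states for each realization of the delays.*

*Proof.* See Sections 4 and 5. Note that (3) is the same as (5) when $\nu=1$.

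**Remark 3.1.** A constant $\tau$ gives $h(\theta)=|\theta|_\infty/\tau$. Suppose that $\tau$ is not constant and $\theta\neq0$. On a ring, Jensen's inequality gives $h(\theta)<|\theta|/\mathbb E\tau$. On a mesh, $g(a)<\mathbb E\tau$ for $a\in\mathcal A$ by a theorem of Hammersley and Welsh (Auffinger et al., 2017, Theorem 2.4). Hence $h(\theta)>|\theta|_\infty/\mathbb E\tau$.

**Remark 3.2.** Links of constant delay $D$ and absent links both give $\tau=D$. So under (A2), a ring that is scalable with delay-$D$ links is also scalable with no communication network at all.

**Remark 3.3.** Take $n=1$, $m=\nu$, $D=2$, $A_0=2$, $A_a=0$ and $B_0=[1,\dots,1]$. For $a$ along the $l$th axis, let $B_a$ be $-3/5$ times the $l$th unit row. The uncontrollable waves are $z=2$, $\lambda_l=3^{\pm1}$. Let each packet independently arrive in one step with probability $p$, and otherwise be lost.

* The ring is scalable exactly when $4p+16(1-p)<9$, that is, when $p>7/12$.
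* The planar mesh is scalable for all $p\ge1/4$. Always taking the faster of the two forward edges shows that $h(1,1)\ge1/(1+(1-p)^2)$, which exceeds $\log2/\log3$.

The same conclusions hold if lost packets instead arrive after two steps. A design for that worst-case delay corresponds to $p=0$, and its cost is exponential in $N$.

## 4. Controller Derivation

Throughout this section, assume the conditions for scalability in (a) or (b).

### 4.1 Controller coordinates

Stack $X^i_t=(x^i_t,\dots,x^i_{t-D+1},u^i_{t-1},\dots,u^i_{t-D+1})\in\mathbb R^k$. Then

$$X_{t+1}=FX_t+Gu_t+G_ww_t, \tag{6}$$

where $F$ is a matrix over $\mathcal R$ and $G,G_w$ are constant. The characteristic polynomial of $F$ is

$$\chi(\lambda,z)=z^{m(D-1)}\det\Big(z^DI-z^{D-1}A_0-\sum_aA_a\lambda^a\Big). \tag{7}$$

For $z\ne0$, eliminating the delayed variables shows that $[zI-F(\lambda),G]$ has the same nullity as the matrix in (2). Thus it loses rank exactly at the uncontrollable waves. The same elimination shows that $[zI-F(\lambda),G,G_w]$ has full row rank.

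Let $\mathcal C=[F^{k-1}G,\dots,FG,G]$. By the Cayley–Hamilton theorem, $F\mathcal C=\mathcal C\Gamma$ for some $\Gamma$ over $\mathcal R$.

On a ring we first close an inner loop. By (4), there are gains $V_a$ such that $\mathbb P(\tau=D)\,\rho(A_a+B_aV_a)^2<1$ for $a=\pm1$. Adjoin to the state of node $i$ the vectors

$$p^{i,a}_t=A_ax^{i-a}_{t-D}+B_au^{i-a}_{t-D},$$

and treat $u^i_t-\sum_aV_ap^{i,a}_t$ as the new input.

The result again has the form (1). Its uncontrollable waves are unchanged, since the new states drive nothing before the loop is closed, and feedback preserves the rank in (2). Its state coupling matrix in direction $1$ is

$$[I,\ I,\ 0]^\top\,[A_1,\ B_1V_1,\ B_1V_{-1}],$$

whose nonzero eigenvalues are those of $A_1+B_1V_1$. Direction $-1$ is symmetric. For $\nu=1$, the coordinates (6) in this section refer to this prepared plant, whose coupling matrices satisfy

$$\mathbb P(\tau=D)\,\rho(A_{\pm1})^2<1. \tag{8}$$

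### 4.2 A controller for capped delays

The controller works in blocks of length $L$. It needs a gain that nearly cancels $F^L$, and whose coefficients are large only where data is very unlikely to be missing. Put $L'=L-k-\lceil\sqrt L\rceil$.

**Lemma 4.1.** *There are matrices $K=K(L)$ over $\mathcal R$, with real coefficients, such that*

$$\|F^L+\mathcal CK\|+\sum_i|K_i|\,\mathbb P(i\notin S_{L'})^{1/2}\longrightarrow0\qquad(L\to\infty). \tag{9}$$

*Proof.* See Appendix.

At each time, node $j$ forms a message $v^j_t$ consisting of $x^j_t$, its intended physical input $\bar u^j_t$, and a table. For now, suppose that each neighbor receives both $v^j_{t-\bar d_t}$ and $v^j_{t-D}$ at time $t$. The second message supplies the inner loop. Block $b$ proceeds as follows.

1. At time $bL$, node $i$ resets its table, which has one entry for each node within distance $L$. Its own entry holds the positive and negative parts of $X^i_{bL}$. The other entries are zero.
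2. On receiving a table sent during the current block, it replaces its table by the componentwise maximum of the two.
3. At time $(b+1)L-k$, it subtracts the two parts of each entry $j$ to get $\tilde X^{ij}$. It takes $\sum_{|l|_1\le L}K_l\tilde X^{i,i-l}$ as its last $k$ inputs in (6). The earlier inputs in the block are zero.

Thus $\tilde X^{ij}=X^j_{bL}$ if $(j,bL)$ reaches $(i,(b+1)L-k)$, and $\tilde X^{ij}=0$ otherwise. Merging by a maximum makes the scheme tolerate inexact messages.

**Lemma 4.2.** *Fix $L$ large. There is a constant $C_L$ such that the following holds for all $N>2L+2$. Let errors be added to the inputs and received messages, each determined by the noise and the link chains up to its own time. If all errors up to time $t$ have $L^2$ norm at most $\eta$, then all states, inputs and messages up to time $t$ have $L^2$ norm at most $C_L(1+\eta)$.*

*Proof.* See Appendix.

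Under (A1) the links deliver the required messages. Taking $\eta=0$ proves scalability in that case.

### 4.3 Sending late packets through the plant

Under (A2), a node can write a message in the low-order digits of its effect on a neighbor. The next lemma shows that all nodes can do this at once, with arbitrarily small relative error.

**Lemma 4.3.** *Assume (A2), and fix $\varepsilon>0$ and the message dimension. There are Borel rules and a constant $C_\varepsilon$ with the following property. Each node $j$, holding a message $v^j_t$ that contains $x^j_t$ and $\bar u^j_t$, applies an input with*

$$|u^j_t-\bar u^j_t|\le\varepsilon(1+|v^j_t|).$$

*At time $t+D$, each neighbor $i$ computes from its own states and inputs an estimate $\hat v$ with*

$$|\hat v-v^j_t|\le\varepsilon(1+|v^j_t|)+C_\varepsilon|w^i_{t+D-1}|.$$

*Proof.* See Appendix.

Run the controller of Section 4.2, taking messages of age less than $D$ from the links and messages of age $D$ from Lemma 4.3. Let $m_t=\max_{s\le t}\|v_s\|_*$. This is finite, because each step has at most linear growth in the earlier signals and the noise.

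The errors up to time $t$ have norm at most $\varepsilon(1+m_t)+C'_\varepsilon$. By Lemma 4.2,

$$m_t\le C_L\big(1+\varepsilon(1+m_t)+C'_\varepsilon\big).$$

Since $C_L$ does not depend on $\varepsilon$, we may take $\varepsilon=1/(2C_L)$. Then $m_t$ is bounded uniformly in $t$ and $N$, and hence so are the states and inputs. This proves scalability under (A2).

## 5. Lower Bounds

Use the coordinates (6) for the original plant. Fix a policy of finite cost, which may depend on the whole delay process $d$.

Fix $t\ge N$, a node $j$ and $0\le r\le N/2-1$, and put $\omega=w^j_{t-r-1}$. Define

$$\Phi^i_s=\mathbb E\big[X^{j+i}_{t-r+s}\,\omega^\top\mid d\big]W^{-1},\qquad \Psi^i_s=\mathbb E\big[u^{j+i}_{t-r+s}\,\omega^\top\mid d\big]W^{-1}.$$

Even if the policy is nonlinear, (6) gives $\Phi_0=G_w$ and $\Phi_{s+1}=F\Phi_s+G\Psi_s$.

Given $d$, the state and information at any point not reached by $(j,t-r)$ are functions of noises other than $\omega$. This follows by induction on time, since both the link delay and the physical delay are at least $\bar d$. Therefore $\Phi_s$ and $\Psi_s$ are supported in a copy of $S_s$, and can be regarded as Laurent polynomials.

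Given $d$, the components of the vectors $W^{-1/2}w^j_s$ are orthonormal. Bessel's inequality yields

$$\sum_i\mathbb E|X^i_t|^2\ge c\sum_j\sum_{r\le N/2-1}\mathbb E\sum_i|\Phi^i_r|^2, \tag{10}$$

where $\Phi$ depends on $(j,r)$. Since $Q,R\succ0$, the time average of the left side is at most $CN^\nu$ times the cost.

**Waves.** Let $(\lambda,z)$ be an uncontrollable wave and $\theta=\theta(\lambda)$. Choose a row $\xi\ne0$ with $\xi F(\lambda)=z\xi$ and $\xi G=0$. By Section 4.1, $\xi G_w\ne0$. Whatever the controller does,

$$\sum_{i\in S_r}\lambda^i\,\xi\Phi^i_r=z^r\,\xi G_w.$$

The Cauchy–Schwarz inequality and (10) give

$$J_N\ge c\sum_{r\le N/2-1}\frac{|z|^{2r}}{(2r+1)^\nu}\;\mathbb E\exp\Big(-2\max_{i\in S_r}\theta\cdot i\Big). \tag{11}$$

For $\nu\ge2$ and any $\delta>0$, the shape theorem bounds the maximum by $(1+\delta)rh(\theta)$ with probability tending to one. This proves (c) for meshes.

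For $\nu=1$, assume $\theta\ge0$ by symmetry, and write $h=h(\theta)$. The sequence $\exp(2h\,\mathsf t(0,l)-2\theta l)$ is a mean-one martingale in $l$. Stop it at the bounded stopping time $l=\max S_r+1$, at which $\mathsf t(0,l)\le r+D$. This gives

$$\mathbb E\,e^{-2\theta\max S_r}\ge e^{-2h(r+D)}.$$

By (11), equality in (3) forces $J_N\ge c\log N$, and strict reversal forces exponential growth.

**Fronts.** Let $\nu=1$, and take a row $\xi\ne0$ with $\xi A_1=\mu\xi$ and $\xi B_1=0$. Let $\phi$ denote the first $n$ rows of $\Phi$, and take $r=lD$.

With probability $\mathbb P(\tau=D)^l$, each of the first $l$ hops to the right takes $D$ steps. On this event, the support property reduces (1) to

$$\phi^i_{iD}=A_1\phi^{i-1}_{(i-1)D}+B_1\Psi^{i-1}_{(i-1)D},\qquad1\le i\le l.$$

Thus $\xi\phi^l_{lD}=\mu^l\xi$, and (10) gives

$$J_N\ge c\sum_{lD\le N/2-1}\big(\mathbb P(\tau=D)|\mu|^2\big)^l.$$

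The other direction is symmetric. Hence (4) is necessary, and its strict reversal gives exponential growth. This completes the proof of Theorem 3.1. ∎

## 6. Conclusion

Under (A1) or (A2), the threshold for scalability compares the uncontrollable waves of the plant with one function of the effective delay distribution. On a ring that function reflects rare runs of slow links. On a mesh it reflects the typical speed of the fastest route.

The theorem does not settle equality in (5) on a mesh, sufficiency on a mesh with $\tau\equiv D$, or sufficiency for late packets when some $B_a$ vanishes. The controllers establish the threshold, but their constants may be very large. It would be useful to know the size of the optimal cost near the threshold, and whether linear controllers can attain the threshold under packet loss.

## Appendix A. Proofs

**Proof of Lemma 3.1.** If $j$ is first reached at time $s$, the hop to a neighbor $i$ takes $\min\{r\ge1:\bar d^{ji}_{s+r}\le r\}$ steps. This is at most $r$ exactly when the effective delay of the capped link at time $s+r$ is at most $r$. So for fixed $s$ the hop time has the law of $\tau$.

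Grow $S_r$ in time. When a node is first reached, reveal the hop times to its unreached neighbors. Each edge is examined at most once, at a time and in a direction determined by other edges. By independence and stationarity, each revealed hop time is a fresh copy of $\tau$. This is the process by which Dijkstra's algorithm generates the balls of $\mathsf t$. ∎

**Proof of Lemma 3.2.** By the shape theorem and bounded convergence, fix an integer $b\ge8\nu D/\varepsilon$ such that $\mathbb E\,\mathsf t(0,y)\le g(y)+\varepsilon b/4$ whenever $g(y)\le2b$. Let $l=\lfloor r/b\rfloor$, and let $y$ be a lattice point nearest to $i/l$. Then $|i-ly|_1\le\nu l$, and $g(y)\le g(i)/l+\nu D\le2b$ for large $r$.

For an offset $o\in\mathbb Z^\nu$, put

$$Y_o=\sum_{s=0}^{l-1}\mathsf t\big(o+sy,\,o+(s+1)y\big).$$

We have

$$\mathsf t(0,i)\le Y_o+2D|o|_1+\nu Dl,\qquad \mathbb EY_o\le g(i)+\nu Dl+\varepsilon r/4.$$

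For bounded $o$ and large $r$, the event $\mathsf t(0,i)>r$ therefore forces $Y_o-\mathbb EY_o>\varepsilon r/4$. This is impossible if $y=0$, so assume $y\ne0$.

Each shortest path in $Y_o$ has at most $2Db$ edges. Hence $Y_o$ depends on $O(r)$ edges in a tube of radius $2Db$, and each edge affects boundedly many terms. The bounded differences inequality bounds the probability of the deviation by $e^{-cr}$, uniformly in $i$.

Since $\nu\ge2$, there are $\lceil\gamma/c\rceil$ offsets orthogonal to $y$ whose tubes are disjoint. They can be chosen bounded, because $y$ ranges over a finite set. The corresponding $Y_o$ are independent, and the claim follows. ∎

**Proof of Lemma 4.1.** Since $F$ and $\mathcal C$ have real coefficients, it suffices to find a complex $K$ and take real parts.

*The ring.* By (3), $(F(\lambda),G)$ is stabilizable for $|\lambda|=1$. The LQR gain with identity weights is continuous in $\lambda$. Approximating it uniformly gives a stabilizing gain $K_c$ over $\mathcal R$. Put $\Delta=(F+GK_c)^L$. For some $\beta<1$, we have $|\Delta(\lambda)|\le C\beta^L$ on an annulus around the unit circle. Cauchy's estimates give $\|\Delta\|\le C\beta^L$. Also, $\Delta-F^L=\mathcal CK'$ for some $K'$ over $\mathcal R$.

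For $\nu=1$, $\mathcal R$ is a principal ideal domain. Inverting the nonzero entries in the Smith form of $\mathcal C$ gives a rational matrix $\mathcal C^\#$ such that $\mathcal C\mathcal C^\#\mathcal C=\mathcal C$ and $\mathcal C^\#\mathcal C$ has entries in $\mathcal R$. Define

$$K=\mathcal C^\#(\Delta-F^L)=\mathcal C^\#\mathcal CK'.$$

Then $K$ has entries in $\mathcal R$, and $F^L+\mathcal CK=\Delta$.

We claim that there are $\beta<1$, an integer $s$ and a finite set $\Theta\subset(0,\infty)$, all independent of $L$, such that

$$|K_i|\le C\beta^L(1+i)^s\sum_{\theta\in\Theta}e^{Lh(\theta)-\theta i},\qquad i\ge0. \tag{12}$$

Write $K_i$ as a Cauchy integral over a circle $|\lambda|=r_0>1$ that lies in the annulus and avoids the poles of $\mathcal C^\#$. The term $\mathcal C^\#\Delta$ contributes at most $C\beta^Lr_0^{-i}$. For the term $\mathcal C^\#F^L$, move the contour to a large fixed circle $|\lambda|=r_1$. It remains to bound that integral and the residues.

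For the integral, use (8) to choose $\rho'>\rho(A_1)$ with $\mathbb P(\tau=D)\rho'^2<1$. The matrix $(I-\zeta A_1)^{-1}$ is bounded on $|\zeta|\le1/\rho'$. Dividing the matrix in (7) by $z^D$ therefore shows that, for large $r_1$, every eigenvalue of $F(\lambda)$ on the circle has $|z|^D<\rho'r_1$. Moreover, for large $r_1$,

$$\mathbb E(\rho'r_1)^{2\tau/D}=r_1^2\big(\mathbb P(\tau=D)\rho'^2+o(1)\big)<r_1^2.$$

So $\rho(F(\lambda))<e^{h(\log r_1)}$ on the circle. By compactness, the integral obeys (12) with $\theta=\log r_1$.

For the residues, let $\lambda_*$ be a pole of $\mathcal C^\#$ between the circles, of order at most $s$. For $y\in\mathcal R^k$, the principal part of $\mathcal C^\#y$ at $\lambda_*$ is a linear function of the class of $y$ in the finite-dimensional space

$$\mathcal V=\mathcal R^k\big/\big(\mathcal C\mathcal R^{km}+(\lambda-\lambda_*)^s\mathcal R^k\big).$$

Both $F$ and $\lambda$ act on $\mathcal V$. They commute, and $\lambda-\lambda_*$ is nilpotent. Thus each eigenvalue $z$ of $F$ on $\mathcal V$ has a left eigenvector that vanishes on $(\lambda-\lambda_*)\mathcal V$.

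Such a functional has the form $y\mapsto\xi y(\lambda_*)$, where $\xi F(\lambda_*)=z\xi$ and $\xi G=0$. So $z=0$ or $(\lambda_*,z)$ is an uncontrollable wave. By (3), $|z|<e^{h(\theta)}$ for $\theta=\log|\lambda_*|$. The principal part of $\mathcal C^\#F^L$ is therefore $O(\beta^Le^{Lh(\theta)})$ for some $\beta<1$. The first $s$ Taylor coefficients of $\lambda^{-i-1}$ at $\lambda_*$ are $O((1+i)^se^{-\theta i})$. This proves (12).

By Lemma 3.1 and Markov's inequality, $\mathbb P(i\notin S_{L'})^{1/2}\le e^{\theta i-L'h(\theta)}$. Use this for $i\le L$. For $i>L$, bound the probability by one and use $h(\theta)\le\theta$. The terms of (9) with $i\ge0$ then sum to at most

$$C\beta^LL^{s+1}e^{C\sqrt L}\longrightarrow0.$$

The terms with $i<0$ are symmetric.

*The mesh.* Consider the semigroup

$$\Sigma=\{(0,0)\}\cup\{(i,t)\in\mathbb Z^{\nu+1}:g(i)<t\},$$

and identify $(i,t)$ with $\lambda^iz^{-t}$. By (7) and $\mathbb E\tau<D$, the element $z^{-k}\chi$ lies in the Banach algebra $\ell^1(\Sigma)$. So does every other $k\times k$ minor of $[zI-F,G]$, after multiplication by a high power of $z^{-1}$. We show that no character of the algebra annihilates all these elements.

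A character is a multiplicative map $\varphi$ from $\Sigma$ to the closed unit disc with $\varphi(0,0)=1$. There are two cases.

* Suppose $\varphi(0,1)=0$. A large multiple of any nonzero element of $\Sigma$ lies in $(0,1)+\Sigma$. So $\varphi$ vanishes off the origin, and it maps $z^{-k}\chi$ to $1$.
* Suppose $\varphi(0,1)\ne0$. Since $\varphi(i,t)\varphi(-i,t)=\varphi(0,1)^{2t}$, the map $\varphi$ never vanishes. It extends to $\mathbb Z^{\nu+1}$ as evaluation at some $(\lambda,z)$. The bound $|\varphi|\le1$ gives $\log|z|\ge h(\theta(\lambda))$. By (5), some minor is nonzero at $(\lambda,z)$.

By Gelfand's theorem, these elements generate the unit ideal. Truncate the coefficients of a Bézout identity to large finite supports containing the origin, and clear the negative powers of $z$. This gives an $\mathcal R[z]$-linear combination of the minors of the form

$$\psi=z^p-\sum_{t=1}^p\psi_t(\lambda)z^{p-t},\qquad\sum_t\|\psi_t\|\le\tfrac12.$$

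Since the support is finite, there is an $\varepsilon\in(0,1)$ such that each $\psi_t$ is supported in $\{g\le(1-\varepsilon)t\}$. Decrease $\varepsilon$ so that the coefficient of $z^{k-t}$ in $\chi$ has the same property.

By Cramer's rule, $\psi I=(zI-F)U_1+GU_2$ for matrices $U_1,U_2$ over $\mathcal R[z]$. The substitution $\sum z^sY_s\mapsto\sum F^sY_s$ annihilates the first term on the right. Hence $\psi(F)=\mathcal CK_\psi$ for some $K_\psi$ over $\mathcal R$.

Divide to get $z^L=q_L\psi+r_L$ with $\deg_zr_L<p$. For $L\ge p$ we have $r_L=\sum_t\psi_tr_{L-t}$, so $\|r_L\|\le2^{-\lfloor L/p\rfloor}$ in the $\ell^1$ norm of coefficients. Let $\tilde q_L$ be the remainder of $q_L$ modulo $\chi$, and put $K=-\tilde q_L(\Gamma)K_\psi$. Then

$$F^L+\mathcal CK=r_L(F)\longrightarrow0.$$

Give $\lambda^iz^s$ the weight $g(i)+(1-\varepsilon)s$. No step of either division increases the largest weight, and each step multiplies the norm by at most a constant. Thus $\|K\|\le C^L$, and $K$ is supported in $\{g\le(1-\varepsilon)L+C\}$. For large $L$ this set lies in $\{g\le(1-\varepsilon/2)L'\}$. Lemma 3.2 with $\gamma$ large now gives (9). ∎

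**Proof of Lemma 4.2.** Let $M_{il}$ be the event that $|l|_1>L$ or that $(i-l,bL)$ fails to reach $(i,(b+1)L-k)$. Maxima are 1-Lipschitz, so the errors change each $\tilde X^{ij}$ by $O(\eta)$ in $L^2$. Errors in the inputs and the inner loop enter (6) additively. Hence

$$X_{(b+1)L}=(F^L+\mathcal CK)X_{bL}-\mathcal CY+Y',\qquad Y^i=\sum_l\mathbf 1_{M_{il}}K_lX^{i-l}_{bL},$$

where $\|Y'\|_*\le C(1+\eta)$ with $C$ depending on $L$.

Condition on the noise and the chains up to time $bL$, which determine $X_{bL}$. For $|l|_1\le L$, the event $M_{il}$ implies the same failure when starting from time $bL+\lceil\sqrt L\rceil$. That failure involves $O(L^\nu)$ independent chains from that time on. By geometric mixing, their joint conditional law has density at most

$$\big(1+Ce^{-c\sqrt L}\big)^{O(L^\nu)}\le2$$

relative to the stationary law, for large $L$. So $M_{il}$ has conditional probability at most $2\,\mathbb P(l\notin S_{L'})$. This bound is trivial for $|l|_1>L$.

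Minkowski's inequality and (9) now give, for large $L$,

$$\|X_{(b+1)L}\|_*\le\tfrac12\|X_{bL}\|_*+C(1+\eta).$$

Iterating bounds the state at the start of each block. Every signal within block $b$ has norm at most $C(\|X_{bL}\|_*+1+\eta)$, which completes the proof. ∎

**Proof of Lemma 4.3.** By (A2), there are a unit row $f$ and a unit column $b$ with $\beta_a=fB_ab\ne0$ for all $a$. Node $j$ applies $u^j_t=\bar u^j_t+\sigma^jb$ for a scalar $\sigma^j$. At time $t+D$, node $i$ knows

$$Y=f\big(x^i_{t+D}-A_0x^i_{t+D-1}-B_0u^i_{t+D-1}\big)=\sum_aY_a+\omega.$$

Here $\omega=fw^i_{t+D-1}$ and

$$Y_a=f\big(A_ax^{i-a}_t+B_a\bar u^{i-a}_t\big)+\beta_a\sigma^{i-a}.$$

The first term of $Y_a$ is known to the sender and is at most $C|v^{i-a}_t|$ in modulus.

Number the directions $\#a=1,\dots,2\nu$. Color the nodes greedily with residues modulo $\kappa=4\nu^2$, so that the neighbors of any node have distinct colors. Let $Z$ be a large power of two, and set

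$$M=Z^{2\nu+1}=2^\Lambda,\qquad H=(4\nu+1)\kappa+2.$$

Below, $C$ does not depend on $Z$.

*Symbols.* Fix a finite $\varepsilon/2$-net in the unit ball of the message space. For a message $v$, let $r=\lceil\log_2(1+|v|)\rceil$ and $\ell=\lceil r/\Lambda\rceil$. Let $\bar v$ be the first nearest net point to $2^{-r}v$. Then

$$M^{\ell-1}\le1+|v|\le M^\ell,\qquad|v-2^r\bar v|\le\varepsilon(1+|v|).$$

The pair $(r\bmod H\Lambda,\ \bar v)$ takes $O(\log Z)$ values. For large $Z$, encode it injectively as a symbol $s\in\{1,\dots,Z-1\}$.

*Encoding.* Node $j$ starts with $\sigma=0$ and processes $q=\ell-2,\ell-3,\dots$ in turn. If it has a neighbor $j+a$ of color $q\bmod\kappa$, it adds to $\sigma$ a number of modulus at most $M^q/|\beta_a|$. This number is chosen so that its contribution to that neighbor satisfies

$$M^{-q}Y_a\equiv sZ^{-\#a}\pmod1.$$

Later additions change the left side by at most $C/M$. The total satisfies $|\sigma|\le CM^{\ell-2}$, which is at most $\varepsilon(1+|v|)$ for large $Z$.

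*Reading digits.* Node $i$ considers only indices $q$ congruent to its own color. Let $\ell_a$ and $s_a$ belong to the sender $i-a$. Modulo one, $M^{-q}Y_a$ is within $C/M$ of $s_aZ^{-\#a}$ if $q\le\ell_a-2$, and within $C/M$ of zero if $q\ge\ell_a+1$.

Call $q$ *corrupt* if $q\in\{\ell_a-1,\ell_a\}$ for some $a$. At most $2\nu$ of the indices of node $i$ are corrupt. Call $q$ *noisy* if $|\omega|>M^{q-1}$.

For each index, the node rounds $M^{-q}Y$ modulo one to the nearest multiple of $Z^{-2\nu}$ and reads its $2\nu$ base-$Z$ digits. If $q$ is neither corrupt nor noisy, the total error is at most $C/M$, which is less than $Z^{-2\nu}/2$ for large $Z$. Digit $\#a$ then equals $s_a$ if $q\le\ell_a-2$, and zero otherwise.

*Decoding.* Fix $a$ and drop it from the notation. All digits vanish for large $q$. Scan downward, and stop at the first index $q_*$ where some nonzero value of digit $\#a$ has occurred $2\nu+1$ times. Read that value as a residue and a net point $\bar v$. Let $\hat r$ be the integer with this residue in $(\Lambda q_*,\Lambda(q_*+H)]$, and output $\hat v=2^{\hat r}\bar v$. Output zero if there is no such index or the value is not a symbol.

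Suppose first that $|\omega|\le M^{\ell-H}$. Then no index above $\ell-H$ is noisy. The interval $(\ell-H,\ell-2]$ contains $4\nu+1$ indices of node $i$, and at least $2\nu+1$ of them show $s$. Above $\ell-H$, a wrong nonzero value occurs only at corrupt indices, and so does any nonzero value above $\ell-2$. Therefore the scan selects $s$, and $\ell-H<q_*\le\ell-2$. This gives $\hat r=r$, so $|\hat v-v|\le\varepsilon(1+|v|)$.

Suppose instead that $|\omega|>M^{\ell-H}$. Then $|v|\le M^H|\omega|$. If the scan stops, either $q_*\le\ell-2$ or $q_*$ is noisy, since otherwise at most $2\nu$ nonzero digits would have been seen. In both cases $|\hat v|\le M^{q_*+H}\le M^{2H}|\omega|$. The lemma follows with $C_\varepsilon=2M^{2H}$. ∎
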